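# How Much Test Error Can Ensembling Remove? Three Exponents for Two-layer Orthogonal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles average networks that are trained separately from different initializations. For a fixed training rule, averaging $K$ networks divides each ANOVA component involving the initialization by $K$. We ask what the best rule achieves, and whether it helps a network to know how the others were initialized.

We study both questions for the two-layer orthogonal linear networks of Lin and Dobriban, optimizing over all measurable training rules in the proportional limit. If each network knows only its own first layer, the optimal test error is an explicit continued fraction. Its excess over the Bayes error decays with exponent $\min(\nu,1)$ in $K$, where $\nu$ is an explicit function of the width, sample size and noise. If the first layers are public, we find the optimum for an arbitrary arrangement of them, and reduce its rate to a covering problem for tensor powers of subspaces. The best possible exponent is $\nu$, and random coordinate subsets attain it.

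Haar initialization does not attain it when $\nu>1$ and the width is below half the input dimension. It has a third exponent, strictly between $(1+\nu)/2$ and $\nu$, which we determine exactly by constructing flows on a free product of groups.

## 1 Introduction

A common way to improve a predictor is to train it several times from random initializations and average the results. The runs need no communication, and the gain is usually explained as a reduction of variance at the rate $1/K$.

One line of work makes this explanation precise through the analysis of variance (ANOVA). Lin and Dobriban (2021) study the network $f(x)=(Wx)^\top\beta$, where $W$ is a random matrix with orthonormal rows and only $\beta$ is trained. They split its variance into the effects of samples ($s$), label noise ($l$), initialization ($i$) and their interactions. In their notation, an average of $K$ independently initialized copies has test error

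$$
\sigma^2+\mathrm{Bias}^2+V_s+V_l+V_{sl}+\frac{V_i+V_{si}+V_{li}+V_{sli}}{K}. \tag{1}
$$

They also prove that, for one network, ridge regression is asymptotically optimal among all rules that see the projected data.

In this work we study the corresponding optimality problem for $K$ networks. The components in (1) depend on the training rule, so a rule intended for an ensemble can trade one against another. Moreover, the first layers do not depend on the data, so their random seeds can be published before training. Each network can then adapt its rule to what the others will see, and (1) no longer applies. Table 1 summarizes the results.

| First layers | Seeds | Exponent of the optimal excess error in $K$ |
|---|---|---|
| Haar, or random coordinates | private | $\min(\nu,1)$ |
| Haar, $\pi<1/2$ | public | $\zeta$, defined by (7) |
| Random coordinates (optimal among all designs) | public | $\nu$ |

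*Table 1. Here $\pi$ is the ratio of width to input dimension, and $\nu$ is defined in (2). The exponents agree when $\nu\le1$. When $\nu>1$, we have $1<(1+\nu)/2<\zeta<\nu$.*

### 1.1 Related Works

The closest work is Lin and Dobriban (2021), whose Section 2.4 settles the case $K=1$. Variance decompositions for ensembles of random feature models were also developed by d'Ascoli et al. (2020) and Adlam and Pennington (2020).

Later work gives exact asymptotics for ensembles of specified estimators. LeJeune et al. (2020) show that an infinite least squares ensemble matches optimal ridge regression if the width is tuned. Patil and LeJeune (2024) treat all asymptotically free sketches and allow negative penalties. Their risk is that of an implicit ridge estimator plus a term proportional to $1/K$. Ruben and Pehlevan (2023) study heterogeneous feature subsets, and Ruben et al. (2025) compare ridge ensembles at a fixed parameter budget. Convex losses are covered by Loureiro et al. (2022) and, for subsampled observations, by Koriyama et al. (2024). We instead fix the width and optimize over all rules.

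In numerical linear algebra, Bartan and Pilanci (2022) prove lower bounds for averaged least squares with sketched observations, and Liu and Schäfer (2026) study higher-order debiasing of sketched ridge regression. Their target is the solution of a given optimization problem.

Several of our tools have earlier sources. Certifying a decentralized rule by stationarity for each participant goes back to Radner (1962). Our U-statistics have the chain form used by Robins et al. (2008) and Kong and Valiant (2018). Their limiting geometry is that of a full Fock space (Nica and Speicher, 2006). Recurrences adapted to the Marchenko–Pastur law appear in Pedregosa and Scieur (2020). Our argument for Haar matrices borrows the duality between potentials and flows from electrical networks (Lyons and Peres, 2016).

### 1.2 Our Contributions

1. For private seeds, we find the optimal test error for every $K$ and a rule that attains it (Theorem 1). Ridge regression is strictly suboptimal once $K\ge2$ (Corollary 2).
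2. For public seeds, we give an exact variational formula for any arrangement of the first layers (Theorem 4).
3. We find the best rate over all arrangements (Theorem 5).
4. We determine the exponent of Haar initialization for $\pi<1/2$ (Theorem 6). For $\pi\ge1/2$ and $\nu>1$, we show only that it lies in $[\zeta,\nu]$.

### 1.3 Highlights and Implications

**Beyond the $1/K$ law.** Narrow networks can approach the Bayes error, but no rule lets them do so at rate $1/K$. Wider networks with public seeds can do so faster than $1/K$.

**The type of initialization matters.** Haar projections and coordinate subsets give the same optimal error for one network, and for any number of networks with private seeds. With public seeds, their excess errors can differ by a power of $K$.

## 2 Ensembles of Two-layer Linear Networks

### 2.1 Setup

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and rows $x_i^\top$. Let $Y=X\theta+\varepsilon$, where $\theta\sim\mathcal N(0,I_d/d)$, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $X$ are independent, and $\sigma>0$. Other signal strengths follow by rescaling.

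Member $a\in\{1,\dots,K\}$ has a first layer $W_a\in\mathbb R^{p\times d}$ with $W_aW_a^\top=I_p$. The first layers are independent of $(X,\theta,\varepsilon)$. Write $P_a=W_a^\top W_a$ and $g_a=W_a^\top\beta_a$. The ensemble predicts $x^\top\hat\theta$, where $\hat\theta=K^{-1}\sum_ag_a$. Its test error is $\sigma^2$ plus the *risk* $\mathbb E\|\hat\theta-\theta\|^2$.

We let $d\to\infty$ with $p/d\to\pi\in(0,1)$ and $d/n\to\delta\in(0,\infty)$, and put $\gamma=\pi\delta$. The size $K$ is fixed in this limit, and rates in $K$ concern the limiting risk. Implicit constants in these rates depend only on $\pi,\delta,\sigma$. Define

$$
c=1+\delta(1+\sigma^2),\qquad m=\frac{c-\sqrt{c^2-4\delta}}{2\delta},\qquad r=\delta m^2,\qquad \nu=\frac{\log r}{\log\pi}. \tag{2}
$$

Then $c=1/m+\delta m$ and $0<r<m<1$. The Bayes risk given all of $(X,Y)$ tends to $1-m$ (Lin and Dobriban, 2021, with $\pi=1$). The *excess risk* is the limiting risk minus $1-m$.

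We have two main examples. In the *Haar design*, the $W_a$ are independent and uniformly distributed. In the *coordinate design*, they select independent uniform subsets of $p$ coordinates. Since the training rule is arbitrary, only row spaces matter, so first layers with i.i.d. Gaussian entries are equivalent to the Haar design.

### 2.2 Private Seeds

A *private rule* is any square-integrable function $\beta_a(XW_a^\top,Y,W_a)$. Different members may use different rules. Put

$$
w_k=1+\frac{\pi^{-k}-1}{K}\quad(k\ge0),\qquad \rho_k=\frac{w_{k-1}}{w_k}\quad(k\ge1).
$$

The maps $x\mapsto\rho_k/(c-\delta x)$ send $[0,m]$ into itself and are $r$-Lipschitz there. Hence exactly one sequence in $[0,m]$ satisfies $G_k=\rho_k/(c-\delta G_{k+1})$ for all $k\ge1$. Let $h_k=G_1\cdots G_k$ and $h_0=1$.

**Theorem 1 (Optimal error with private seeds).** *For the Haar or coordinate design, the infimum of the risk over private rules converges to*

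$$
1-G_1=1-\cfrac{\rho_1}{c-\cfrac{\delta\rho_2}{c-\cfrac{\delta\rho_3}{c-\cdots}}}.
$$

*It is attained, as $d\to\infty$ and then $L\to\infty$, by $\beta=\sum_{k=1}^L\pi^{-k}h_kv_k$, where $Z=XW^\top$ and*

$$
v_0=0,\qquad v_1=Z^\top Y/n,\qquad v_{k+1}=\big[(1+\gamma)I-Z^\top Z/n\big]v_k-\gamma v_{k-1}. \tag{3}
$$

*As $K\to\infty$, the excess risk $m-G_1$ is of order $K^{-\nu}$ if $\pi<r$, of order $K^{-1}\log K$ if $\pi=r$, and of order $K^{-1}$ if $\pi>r$.*

For $K=1$, all $\rho_k$ equal $\pi$, and we recover the optimal ridge error of Lin and Dobriban.

**Remark.** For $\pi<r$, the theorem gives a tradeoff between the ANOVA components of every rule. Suppose that $\mathrm{Bias}^2+V_s+V_l+V_{sl}\le1-m+\eta$ in the limit, with $\eta$ small. Taking $K$ to be a small multiple of $\eta^{-1/\nu}$ in (1) gives

$$
V_i+V_{si}+V_{li}+V_{sli}\gtrsim\eta^{1-1/\nu}.
$$

### 2.3 Ridge Is No Longer Optimal

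**Corollary 2 (Ridge ensembles).** *In the Haar design with $K\ge2$, the infimum over $\lambda>0$ of the limiting risk of the ridge ensemble is strictly greater than $1-G_1$. If $\pi<m$, its excess risk is at least $(m-\pi)^2/m$ for every $K$ and $\lambda>0$.*

## 3 Public Seeds

### 3.1 Arbitrary Designs

A *public rule* is a function $\beta_a(XW_a^\top,Y,W_1,\dots,W_K)$ with $\limsup_d\mathbb E\|g_a\|^2<\infty$. Thus each member has bounded test error, and the bound may depend arbitrarily on $K$. Each member still sees only its own projection of the data.

Let $\tau$ denote the trace divided by the dimension.

**Definition 3 (Designs and uncovered mass).** A *design* is a sequence of first layers for which $\tau(P_{a_1}\cdots P_{a_l})$ converges in probability to a constant, for every word $a_1\cdots a_l$. Let $\mathcal H$ be the Hilbert space completion of the polynomials in $P_1,\dots,P_K$ under $\langle A,B\rangle=\lim\tau(A^\top B)$, with null elements removed. Define

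$$
\mathcal V_k=\overline{\textstyle\sum_a(P_a\mathcal HP_a)^{\otimes k}}\subset\mathcal H^{\otimes k},\qquad U_k=\operatorname{dist}(I^{\otimes k},\mathcal V_k)^2 .
$$

Both examples are designs, and every deterministic sequence of first layers has a subsequence that is a design.

Let $\mathbb H$ be the space of sequences $A=(A_k)_{k\ge1}$ with $A_k\in\mathcal H^{\otimes k}$ and $\|A\|_{\mathbb H}^2=\sum_k\delta^{k-1}\|A_k\|^2<\infty$. With the convention $A_0=1$, set

$$
\mathcal Q(A)=\sum_{k\ge1}\delta^{k-1}\Big(\|A_k-A_{k-1}\otimes I\|^2+\delta\sigma^2\|A_k\|^2\Big). \tag{4}
$$

Finally, let $\Delta$ be the infimum over public rules of $\liminf_d\mathbb E\|\hat\theta-\theta\|^2-(1-m)$.

**Theorem 4 (Optimal error with public seeds).** *For every design,*

$$
1-m+\Delta=\min\{\mathcal Q(A):A\in\mathbb H,\ A_k\in\mathcal V_k\text{ for all }k\}. \tag{5}
$$

*The infimum defining $\Delta$ can be approached by rules whose risks converge. Moreover,*

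$$
m(1-\sqrt r)^2\sum_{k\ge1}r^{k-1}U_k\ \le\ \Delta\ \le\ m(1+\sqrt r)^2\sum_{k\ge1}r^{k-1}U_k. \tag{6}
$$

In (6), the data enter only through $m$ and $r$, and the initialization only through the $U_k$. For intuition, the Bayes estimator is a sum over chains of $k$ features, with total weight of order $r^k$. A member can compute a chain only when it sees all $k$ features. For coordinate subsets, $U_k$ is the fraction of chains that no member sees.

### 3.2 The Best Design

**Theorem 5 (Optimal rate).** *Every design has $\Delta\ge\frac12m(1-\sqrt r)^2(2K)^{-\nu}$. The coordinate design has $\Delta\le CK^{-\nu}$.*

### 3.3 Haar Initialization

Let $T$ be geometric, with $\mathbb P(T=t)=(1-\pi)\pi^{t-1}$ for $t\ge1$. Define $\zeta>0$ by

$$
r\,\pi^{-\zeta}\,\mathbb E\,\pi^{-(\zeta-T)_+}=1. \tag{7}
$$

The left side increases continuously from $r$ to infinity, so $\zeta$ is unique. If $\nu\le1$, then $\zeta=\nu$. If $\nu>1$, then $\zeta>1$ and the expectation lies strictly between $1$ and $\pi^{1-\zeta}$. This gives $(1+\nu)/2<\zeta<\nu$.

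**Theorem 6 (The Haar exponent).** *For the Haar design and all large $K$,*

$$
\Delta\le CK^{-\zeta}\log K.
$$

*If $\pi<1/2$ or $\nu\le1$, then also $\Delta\ge K^{-\zeta}(\log K)^{-C}$.*

## 4 Numerical Examples

The following values are evaluations of our formulas, not simulations.

Take $\delta=1$, $\sigma^2=1/2$ and $\pi=1/16$. Then $m=1/2$ and $\nu=1/2$. The optimal excess risk with private seeds is as follows.

| $K$ | 1 | 16 | 256 | 4096 |
|---|---|---|---|---|
| $m-G_1$ | 0.475 | 0.290 | 0.086 | 0.022 |

By Corollary 2, every ridge ensemble has excess risk above $0.38$.

Next take $\delta=1$, $\sigma^2=9/4$ and $\pi=1/4$, so that $r=1/16$ and $\nu=2$. With $z=4^\zeta$, equation (7) becomes $3z^2+4z=256$. The three exponents of Table 1 are $1$, $1.552$ and $2$.

## Appendix A. Proofs

We first state three lemmas, whose proofs are in Section A.7. We then prove Theorem 4, since its argument is reused for Theorem 1.

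### A.1 Chain Estimators

A *bounded tensor* of order $k$ is a sum of boundedly many products $B=B_1\otimes\cdots\otimes B_k$ of deterministic $d\times d$ matrices with bounded operator norms. All error terms below are uniform given these bounds. We may therefore apply the lemmas conditionally on the first layers.

Define the following on products, and extend by linearity:

$$
\langle B,B'\rangle=\prod_j\tau(B_j^\top B_j'),\qquad B^P=\bigotimes_jPB_jP,\qquad \partial B=\tau(B_k)\,B_1\otimes\cdots\otimes B_{k-1}.
$$

Terms containing $\partial B$ are omitted when $k=1$. The map $\partial$ is the adjoint of the isometry $B\mapsto B\otimes I$. For an orthogonal projection $P$, the map $B\mapsto B^P$ is also an orthogonal projection.

Let $D_i=I-x_ix_i^\top$. Let $M(B)$ be the average of

$$
B_1D_{i_1}B_2\cdots D_{i_{k-1}}B_k
$$

over distinct indices $i_1,\dots,i_{k-1}$. Let $M^{(-i)}(B)$ be the same average with sample $i$ excluded, and let $\tilde M(B)$ be the $d\times n$ matrix whose $i$th column is $M^{(-i)}(B)x_i/n$. Then

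$$
\tilde M(B)X=M(B)-M(B\otimes I). \tag{8}
$$

For a finite sequence $A=(A_k)$ of bounded tensors, the *chain estimator* is $\Phi(A)=\sum_k\tilde M(A_k)Y$. By (8),

$$
\Phi(A)-\theta=\sum_{k\ge1}\Big[M(A_k-A_{k-1}\otimes I)\theta+\tilde M(A_k)\varepsilon\Big]. \tag{9}
$$

If $A=A^P$, then $\Phi(A)$ lies in the range of $P$ and uses only $(XP,Y)$. Half the gradient of $\mathcal Q$ in $\mathbb H$ is

$$
(\nabla A)_k=cA_k-A_{k-1}\otimes I-\delta\,\partial A_{k+1}.
$$

We use $\mathcal Q$, $\nabla$ and $\|\cdot\|_{\mathbb H}$ at finite $d$ as well.

**Lemma 7 (Inner products).** *For bounded tensors $B,B'$ of orders $k,l$,*

$$
\begin{aligned}
d^{-1}\mathbb E\operatorname{tr}M(B)^\top M(B')&=1_{k=l}\,\delta^{k-1}\langle B,B'\rangle+o(1),\\
\mathbb E\operatorname{tr}\tilde M(B)^\top\tilde M(B')&=1_{k=l}\,\delta^{k}\langle B,B'\rangle+o(1).
\end{aligned}
$$

*Consequently $\mathbb E\|\Phi(A)-\theta\|^2=\mathcal Q(A)+o(1)$.*

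**Lemma 8 (Multiplication by the data).** *For a bounded tensor $B$,*

$$
\mathbb E\big\|M(B)X^\top/n-\tilde M(B)+\delta\tilde M(\partial B)\big\|_F^2\to0.
$$

For a deterministic projection $P$ of rank $p$, let $\Pi_PF=P\,\mathbb E[F\mid XP,Y]$. This is the orthogonal projection in $L^2$ onto everything that the corresponding member can output. Put $\lambda^*=\delta(1-\pi+\sigma^2)$.

**Lemma 9 (The error visible to one member).** *For a finite sequence $A$ of bounded tensors,*

$$
\mathbb E\|\Pi_P(\Phi(A)-\theta)\|^2\le\|(\nabla A)^P\|_{\mathbb H}^2/\lambda^*+o(1).
$$

Lemma 9 turns stationarity among chain estimators into stationarity among all rules.

### A.2 Proof of Theorem 4

The quadratic function $\mathcal Q$ is continuous and strongly convex on $\mathbb H$. It therefore has a minimizer $A^*$ on the closed subspace in (5). Stationarity gives $(\nabla A^*)^{P_a}=0$ for every $a$, and $\langle A^*,\nabla A^*\rangle_{\mathbb H}=0$. Expanding (4) shows that

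$$
\mathcal Q(A)=1-\tau(A_1)+\langle A,\nabla A\rangle_{\mathbb H}.
$$

Hence $\mathcal Q(A^*)=1-\tau(A_1^*)$.

Approximate $A^*$ in $\mathbb H$ by $A=\sum_aA^{(a)}$, where each $A^{(a)}$ is a finite sequence of polynomial tensors with $(A^{(a)})^{P_a}=A^{(a)}$. The rules $g_a=K\Phi(A^{(a)})$ are public rules, and their risk tends to $\mathcal Q(A)$ by Lemma 7. This proves one inequality in (5).

For the other, let $\hat\theta$ come from arbitrary public rules, and put $F=\Phi(A)-\theta$. Then

$$
\mathbb E\|\hat\theta-\theta\|^2\ge2\mathbb E\langle\hat\theta,F\rangle-2\mathbb E\langle\theta,F\rangle-\mathbb E\|F\|^2 .
$$

By (9) and Lemma 7, the last two terms together tend to $2(1-\tau(A_1))-\mathcal Q(A)$. Also $\mathbb E\langle g_a,F\rangle=\mathbb E\langle g_a,\Pi_{P_a}F\rangle$. Lemma 9 thus gives

$$
\limsup_d|\mathbb E\langle\hat\theta,F\rangle|\le C'\max_a\|(\nabla A)^{P_a}\|_{\mathbb H},
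$$

where $C'$ depends on the rules but not on $A$. Letting $A\to A^*$ proves (5).

Now write $A_k=m^k(I^{\otimes k}-R_k)$, with $R_0=0$. Since $c=1/m+\delta m$, expanding the squares gives

$$
\begin{aligned}
\mathcal Q(A)-(1-m)&=\frac1m\sum_k\delta^{k-1}\|A_k-mA_{k-1}\otimes I\|^2\\
&=m\sum_kr^{k-1}\|R_k-R_{k-1}\otimes I\|^2 .
\end{aligned} \tag{10}
$$

The shift $(R_k)\mapsto(R_{k-1}\otimes I)$ multiplies the norm $(\sum_kr^{k-1}\|R_k\|^2)^{1/2}$ by $\sqrt r$. Apply the triangle inequality in both directions, and minimize each $\|R_k\|$ separately. This proves (6). ∎

### A.3 Proof of Theorem 1

**The candidate.** Let $S_k=K^{-1}\sum_a(P_a/\pi)^{\otimes k}$. In both designs $\tau(P_aP_b)\to\pi^2$ for $a\ne b$. In the limit, therefore, $\tau(S_k)=1$ and

$$
\|S_k\|^2=\langle S_k\otimes I,S_{k+1}\rangle=w_k.
$$

On sequences $A_k=y_kS_k$, the function $\mathcal Q$ becomes

$$
\mathcal Q_K(y)=1-2y_1+\sum_{k\ge1}\delta^{k-1}w_k\big(cy_k^2-2\delta y_ky_{k+1}\big). \tag{11}
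$$

Its stationarity equations, with $y_0=1$, are

$$
w_k(cy_k-\delta y_{k+1})=w_{k-1}y_{k-1}. \tag{12}
$$

The sequence $h$ solves (12). Since $G_k\le m\rho_k$, we have $w_kh_k\le m^k$, so $(h_kS_k)\in\mathbb H$. Thus $h$ minimizes $\mathcal Q_K$. As in Section A.2, the minimum is $1-h_1=1-G_1$.

Let $g=\Phi\big((h_k(P/\pi)^{\otimes k})_{k\le L}\big)$. This is a private rule. By Lemma 7, its ensemble risk tends to $1-G_1$ as $d\to\infty$ and then $L\to\infty$.

**Optimality.** Write a bar for expectation over the first layer. Arbitrary private rules have risk

$$
\mathbb E\Big\|K^{-1}\sum_a\bar g_a-\theta\Big\|^2+K^{-2}\sum_a\mathbb E\|g_a-\bar g_a\|^2 .
$$

By convexity, replacing every rule by the average rule does not increase this. A common rule $g'$ has risk

$$
\mathcal R(g')=(1-1/K)\,\mathbb E\|\bar g'-\theta\|^2+K^{-1}\mathbb E\|g'-\theta\|^2 .
$$

Put $F=g/K+(1-1/K)\bar g-\theta$. Expanding around $g$ gives

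$$
\begin{aligned}
\mathcal R(g')&\ge\mathcal R(g)+2\mathbb E\langle g'-g,\Pi_PF\rangle+K^{-1}\mathbb E\|g'-g\|^2\\
&\ge\mathcal R(g)-K\,\mathbb E\|\Pi_PF\|^2 .
\end{aligned} \tag{13}
$$

Let $g_0=\Phi((h_kI^{\otimes k})_{k\le L})$. For independent $P,P'$,

$$
\mathbb E\|\bar g-g_0\|^2=\mathbb E\langle g(P)-g_0,\,g(P')-g_0\rangle.
$$

This tends to zero by (9) and Lemma 7, because $\tau(P)/\pi$ and $\tau(PP')/\pi^2$ tend to one. Hence $F=\Phi(A)-\theta+o_{L^2}(1)$, where

$$
A_k=y_k\big[K^{-1}(P/\pi)^{\otimes k}+(1-1/K)I^{\otimes k}\big],\qquad y_k=h_k1_{k\le L}.
$$

In the limit,

$$
(\nabla A)_k^P=\big[w_k(cy_k-\delta y_{k+1})-w_{k-1}y_{k-1}\big]P^{\otimes k}.
$$

By (12), only levels $L$ and $L+1$ remain. Their squared norm in $\mathbb H$ is $O(\gamma^Lm^{2L})=O(r^L)$. Lemma 9 and (13) now prove optimality.

**The recurrence.** Let $N_k=\tilde M(P^{\otimes k})$ and $N_0=0$. Multiply (8) on the right by $PX^\top/n$ and apply Lemma 8 to both terms. This gives

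$$
N_{k+1}=N_k\big[(1+\gamma)I-ZZ^\top/n\big]-\gamma N_{k-1}+E_k,\qquad\mathbb E\|E_k\|_F^2\to0 .
$$

The entries of $E_k$ are polynomials of bounded degree in $X$. By Gaussian hypercontractivity, all fixed moments of $\|E_k\|_F$ tend to zero. All moments of $\|X\|_{op}/\sqrt n$ are bounded, and $\mathbb E[YY^\top\mid X]=XX^\top/d+\sigma^2I$. Starting from $N_1=W^\top Z^\top/n$, induction and Hölder's inequality give $\mathbb E\|N_kY-W^\top v_k\|^2\to0$. Thus (3) implements $g$ asymptotically.

**The rate.** The proof of (6) also applies when $\mathcal V_k$ is replaced by the line spanned by $S_k$. The squared distance from $I^{\otimes k}$ to this line is $1-1/w_k$, which is of order $\min\{1,1/(K\pi^k)\}$. Hence

$$
m-G_1\asymp\sum_kr^k\min\{1,1/(K\pi^k)\}.
$$

Splitting the sum where $K\pi^k$ crosses one gives the three cases. ∎

### A.4 Proof of Corollary 2

Let $\theta_j=\int(x+\lambda)^{-j}dF_\gamma(x)$ be the Marchenko–Pastur resolvent moments. The quadratic equation for $\theta_1$ shows that $z=1-\lambda\theta_1$ is the root in $(0,\min(1,1/\gamma))$ of $\lambda z=(1-z)(1-\gamma z)$. Differentiating gives $\theta_1-\lambda\theta_2=z^2/(1-\gamma z^2)$. Therefore

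$$
S(\gamma,\lambda,\lambda'):=\lambda^2\theta_2+\lambda'(\theta_1-\lambda\theta_2)=1-2z+\frac{z^2(1+\gamma+\lambda'-2\gamma z)}{1-\gamma z^2}.
$$

Put $t=\pi z$. The adjusted penalty of Lin and Dobriban equals $\tilde\lambda=(1-t)(1-\delta t)/t$. After collecting terms, their Theorem 2 and Corollary 3 state that one ridge network has limiting risk $1-\pi+\pi S(\gamma,\lambda,\lambda^*)$, and that

$$
\mathrm{Bias}^2+V_s+V_l+V_{sl}\to S(\delta,\tilde\lambda,\delta\sigma^2).
$$

By (1), the ensemble has limiting risk

$$
1-2t+t^2(c-2\delta t)\left[\frac{1-1/K}{1-\delta t^2}+\frac{1/K}{\pi-\delta t^2}\right]=\mathcal Q_K\big((t^k)_k\big).
$$

A geometric sequence solves (12) only if $\rho_k$ is constant, whereas $\rho_k$ is strictly decreasing for $K\ge2$. The displayed function extends continuously to $0\le t\le\min(\pi,1/\delta)$, except that it diverges at the right endpoint when $\gamma=1$. Its infimum is therefore strictly above $\min\mathcal Q_K$.

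For the second claim, the first term in (10) is at least $(m-t)^2/m$, and $t<\pi$. ∎

### A.5 Proof of Theorem 5

Evaluate a polynomial tensor $B\in\sum_a(P_a\mathcal HP_a)^{\otimes k}$ at finite $d$. It is a $d^k\times d^k$ matrix of rank at most $Kp^k$, and $I-B$ acts as the identity on its kernel. Hence $U_k\ge1-K\pi^k$. For $k=\lceil\log(2K)/\log(1/\pi)\rceil$, we get $U_k\ge1/2$ and $r^{k-1}\ge(2K)^{-\nu}$. Now use (6).

In the coordinate design the projections commute, and the trace of a word with $l$ distinct letters tends to $\pi^l$. Therefore

$$
I-\prod_a(I-P_a^{\otimes k})=\sum_aP_a^{\otimes k}\prod_{b<a}(I-P_b^{\otimes k})\in\mathcal V_k,
$$

which gives $U_k\le(1-\pi^k)^K$. Finally,

$$
\sum_kr^ke^{-K\pi^k}=K^{-\nu}\sum_k(K\pi^k)^\nu e^{-K\pi^k}\le CK^{-\nu}.\qquad∎
$$

### A.6 Proof of Theorem 6

#### A.6.1 A Model on Words

Call a word in $\{1,\dots,K\}$ *reduced* if neighboring letters differ. Put $f_a=P_a/\pi-I$ and $f_w=f_{a_1}\cdots f_{a_l}$ for $w=a_1\cdots a_l$. We use the asymptotic freeness of independent Haar projections (Voiculescu, 1991; Collins and Śniady, 2006, for the orthogonal group). It states that $\tau(f_w)\to0$ in probability for every nonempty reduced word $w$.

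Let $\kappa=(1-\pi)/\pi$. Since $f_a^2=\kappa I+(\kappa-1)f_a$, induction shows that the $f_w$ form an orthogonal basis of $\mathcal H$, with $\|f_w\|^2=\kappa^{|w|}$. Since $P_af_a=\kappa P_a$, the space $P_a\mathcal HP_a$ is spanned by

$$
f_\emptyset+f_a\qquad\text{and}\qquad f_w+f_{aw}+f_{wa}+f_{awa},
$$

where $w$ is nonempty and neither starts nor ends with $a$. The sets $\{\emptyset,a\}$ and $\{w,aw,wa,awa\}$ partition the reduced words.

A *configuration* $\omega$ is a $k$-tuple of reduced words. Give it weight $\mu(\omega)=\kappa^{|\omega|}$, where $|\omega|$ is its total length. An *$a$-block* is a product of $k$ sets from the above partition. Let $o$ be the configuration whose words are all empty. We have shown that $U_k$ is the squared distance in $\ell^2(\mu)$ from $1_o$ to the span of all block indicators.

The *level* $j(\omega)$ is the number of nonempty words in $\omega$. Their first and last letters are the $2j(\omega)$ *ends* of $\omega$; a one-letter word supplies two equal ends. Let $B_a(\omega)$ be the $a$-block containing $\omega$. If $a$ is not an end of $\omega$, then

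$$
\mu(B_a(\omega))=\pi^{-(k+j(\omega))}\mu(\omega). \tag{14}
$$

Under $\mu$ conditioned on this block, each end and each empty word of $\omega$ independently receives the letter $a$ with probability $1-\pi$. The level thus moves from $j$ to $j'$ with probability

$$
\phi(j,j')=\mathbb P\big(\mathrm{Bin}(k-j,1-\pi)=j'-j\big).
$$

The Markov chain with these transitions, started at zero, is $J_i=\#\{l\le k:T_l\le i\}$, for independent copies $T_l$ of $T$. Put $\chi_i=\min\{1,(\zeta-i)_+\}$ for $i\ge0$. Then $\sum_i\chi_i=\zeta$ and $\sum_i\chi_iJ_i=\sum_l(\zeta-T_l)_+$. By (7),

$$
\mathbb E\,\pi^{-\sum_i\chi_iJ_i}=(\pi^\zeta/r)^k. \tag{15}
$$

#### A.6.2 The Upper Bound

Choose $N=\lceil\zeta\rceil$ disjoint pools of $K'=\lfloor K/N\rfloor$ letters, numbered $0,\dots,N-1$. Modulo block indicators,

$$
1_\omega\equiv-\frac1{K'}\sum_{a\in\text{pool }i}1_{B_a(\omega)\setminus\{\omega\}}.
$$

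Start from $1_o$, which forms generation zero. At step $i<N$, apply this replacement to each $\omega$ of generation $i$ with $K'\pi^{k+j(\omega)}>1$. Leave all other terms unchanged.

A configuration of generation $l$ uses exactly one letter from each of the first $l$ pools. Erasing the letter of the last pool recovers its parent. Hence no configuration is produced twice.

A surviving configuration of generation $l$ has coefficient $\pm K'^{-l}$, and there are $K'^{\,l}$ choices of its letters. By (14), its weight is $\prod_{i<l}\pi^{-(k+j_i)}$ times the probability of its ancestry given those letters, where the $j_i$ are the levels of its ancestors. Summing over survivors, and using that levels never decrease, we get

$$
U_k\le\mathbb E\prod_{i<N}\min\Big\{1,\frac1{K'\pi^{k+J_i}}\Big\}\le\mathbb E\prod_{i<N}(K'\pi^{k+J_i})^{-\chi_i}=K'^{-\zeta}r^{-k}.
$$

The last step is (15). Together with $U_k\le1$ and (6), this gives $\Delta\le CK^{-\zeta}\log K$.

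#### A.6.3 The Lower Bound

If $\nu\le1$, use Theorem 5. Assume now that $\zeta>1$ and $\pi<1/2$.

For a signed mass distribution $\varrho$ on configurations, put $\|\varrho\|_*^2=\sum_\omega\varrho(\omega)^2/\mu(\omega)$. If $\varrho(o)=1$ and every block has total mass zero, then Cauchy–Schwarz gives

$$
U_k\ge\|\varrho\|_*^{-2}. \tag{16}
$$

We construct such a $\varrho$.

**Two operators.** Let $F_a$ be the set of configurations in which more than half of the ends equal $a$. These sets are disjoint and do not contain $o$. Put

$$
\eta_j=\mathbb P(\mathrm{Bin}(2j,1-\pi)\le j)\le(4\pi(1-\pi))^j.
$$

Since $\pi<1/2$, there is $j_*\ge1$ such that $2j\eta_j/(1-\eta_j)\le1/4$ for all $j\ge j_*$.

Fix levels $j_0=0$ and $j_*\le j_1\le j_2\le\cdots\le k$. For each $\omega$ of level $j_i$ and each $a$ with $\omega\notin F_a$, copy the mass at $\omega$ to a target set, spreading it in proportion to $\mu$. There are two cases.

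- If $a$ is not an end of $\omega$, the target is the part of $B_a(\omega)\cap F_a$ of level $j_{i+1}$. The sum of these copies defines an operator $\mathcal N_i$.
- If $a$ is an end of $\omega$, let $B'$ consist of the elements of $B_a(\omega)$ whose empty words are in the same positions as those of $\omega$. The target is $B'\cap F_a$. The sum of these copies defines an operator $\mathcal O$, which preserves the level.

In the first case, the target carries a fraction at least $\phi(j_i,j_{i+1})/2$ of the weight of its block. Indeed, newly filled words have both ends equal to $a$. For $i\ge1$, a majority of the old ends independently receive $a$ with probability $1-\eta_{j_i}\ge1/2$. Distinct pairs $(\omega,a)$ have disjoint targets, so (14) gives

$$
\|\mathcal N_i\varrho\|_*^2\le\frac{2K\pi^{k+j_i}}{\phi(j_i,j_{i+1})}\|\varrho\|_*^2 .
$$

In the second case, suppose that the level is $j\ge j_*$. Under $\mu$ conditioned on $B'$, words equal to $a$ are fixed, and every other end equals $a$ independently with probability $1-\pi$. Thus $\mu(B'\setminus F_a)\le\eta_j\mu(B')$. By Cauchy–Schwarz, the copy placed on $B'\cap F_a$ has squared norm at most $\eta_j/(1-\eta_j)$ times that of its sources. The targets for distinct pairs $(B',a)$ are disjoint, and each $\omega$ is a source for at most $2j$ letters. Hence $\|\mathcal O\|\le1/2$ on this level.

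**The flow.** Let $\varrho_0$ be the unit mass at $o$, and put $\varrho_{i+1}=-(1+\mathcal O)^{-1}\mathcal N_i\varrho_i$. Then

$$
\|\varrho_{i+1}\|_*^2\le\frac{8K\pi^{k+j_i}}{\phi(j_i,j_{i+1})}\|\varrho_i\|_*^2 . \tag{17}
$$

Suppose that $\sum_i\|\varrho_i\|_*<\infty$, and let $\varrho=\sum_i\varrho_i$. Since $\mathcal O\varrho_0=0$,

$$
\varrho=\varrho_0-\sum_i(\mathcal N_i+\mathcal O)\varrho_i .
$$

Only copies made for the letter $a$ land in $F_a$, and they stay in their $a$-block. Every $a$-block $B$ therefore satisfies $\varrho(B\cap F_a)=-\varrho(B\setminus F_a)$. Also $\varrho(o)=1$, so (16) applies.

**The choice of levels.** Let $\ell=\lceil\zeta\rceil-1\ge1$, so that $\chi_i=1$ for $i<\ell$ and $\chi_i=0$ for $i>\ell$. Let $\mathbb P^*$ be obtained by tilting the law of each $T_l$ by $\pi^{-(\zeta-T_l)_+}$. Set

$$
j_i=\lfloor k\,\mathbb P^*(T\le i)\rfloor\qquad(i\le\ell),
$$

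and let $E$ be the event that $J_i=j_i$ for all $i\le\ell$. Under $\mathbb P^*$, this event fixes multinomial counts within $O(1)$ of their means. Stirling's formula gives $\mathbb P^*(E)\gtrsim k^{-\ell/2}$.

For $i\ge\ell$, choose $j_{i+1}$ to maximize $\phi(j_i,\cdot)$, so that $\phi(j_i,j_{i+1})\ge1/(k+1)$. Finally, take the smallest $k$ with

$$
32(k+1)K\pi^{k+j_\ell}\le1.
$$

Then $k\asymp\log K$. Since $k+j_\ell$ grows by at most two when $k$ grows by one, minimality gives $K\pi^{k+j_\ell}\ge\pi^2/(32k)$.

For large $K$ we have $j_1\ge j_*$. The factors in (17) are at most $1/4$ for $i\ge\ell$, so the series converges. They are at least one for $i<\ell$, because $j_\ell-j_i\asymp k$. Hence

$$
\|\varrho\|_*^2\lesssim\frac{\prod_{i<\ell}K\pi^{k+j_i}}{\mathbb P(E)}\lesssim k\,\frac{\prod_{i\le\ell}(K\pi^{k+j_i})^{\chi_i}}{\mathbb P(E)}=\frac{kK^\zeta r^k}{\mathbb P^*(E)},
$$

where the equality follows from (15). By (16), $r^kU_k\gtrsim K^{-\zeta}k^{-1-\ell/2}$. Inequality (6) completes the proof. ∎

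### A.7 Proofs of Lemmas 7–9

For $x\sim\mathcal N(0,I_d)$, the matrix $D=I-xx^\top$ is centered, and

$$
\mathbb ED_{ab}D_{a'b'}=1_{a=a'}1_{b=b'}+1_{a=b'}1_{b=a'}. \tag{18}
$$

For deterministic $H$ and $v$, this gives

$$
\mathbb E\,DHD=\operatorname{tr}(H)I+H^\top,\qquad\mathbb E\|Dv\|^2=(d+1)\|v\|^2,\qquad\mathbb E(\operatorname{tr}DH)^2\le2\|H\|_F^2 . \tag{19}
$$

Next, suppose that a kernel $\psi$ of $q$ independent samples is centered in each argument. Terms with different index sets are orthogonal, so its average over distinct indices satisfies

$$
\mathbb E\|\operatorname{avg}\psi\|^2\le C_qn^{-q}\,\mathbb E\|\psi\|^2 . \tag{20}
$$

By linearity, it suffices to consider product tensors. Throughout, $q=k-1$.

#### A.7.1 Proof of Lemma 7

A term has zero mean unless its two index sets agree, which requires $k=l$. The first expression in the lemma is then

$$
\frac{1}{d\,n(n-1)\cdots(n-q+1)}\sum_s t_s,
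$$

where $s$ runs over permutations of $\{1,\dots,q\}$ and

$$
t_s=\mathbb E\operatorname{tr}\big[B_k^\top D_q\cdots D_1B_1^\top B_1'D_{s(1)}\cdots D_{s(q)}B_k'\big].
$$

We claim that $t_s=1_{s=\mathrm{id}}\prod_j\operatorname{tr}(B_j^\top B_j')+O(d^q)$. This is clear for $q=0$.

If $s(1)=1$, integrate out $D_1$ by (19). The trace term gives the claimed expression by induction. The transpose term is an expression of order $q-1$, hence $O(d^q)$.

If $s(1)\ne1$, expand all expectations by (18). There are $2q$ deterministic matrices between cyclically consecutive $D$'s. Each of the $2^q$ terms is a product of traces that uses each of these matrices, or its transpose, once. A matrix can form a trace by itself only if its two neighbors are the same $D_i$. Only $B_k'B_k^\top$ can have this property. There are thus at most $q$ traces, each of size $O(d)$. This proves the claim and the first formula.

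The second follows from

$$
\mathbb E\operatorname{tr}\tilde M(B)^\top\tilde M(B')=n^{-1}\mathbb E\operatorname{tr}M^{(-1)}(B)^\top M^{(-1)}(B').
$$

The risk formula follows from (9). ∎

#### A.7.2 Proof of Lemma 8

The case $k=1$ is an identity. For $k\ge2$, it suffices to show that

$$
M(B)x_i-M^{(-i)}(B)x_i+\delta M^{(-i)}(\partial B)x_i
$$

has second moment $o(n)$.

Tuples that avoid $i$ contribute $(1-q/n)M^{(-i)}(B)x_i$ to $M(B)x_i$. Tuples with $i$ in position $j$ contribute $1/n$ times the average, over the other $q-1$ indices, of

$$
\psi_j=B_1D_{i_1}\cdots B_jD_iHx_i,\qquad H=B_{j+1}D_{i_{j+1}}\cdots D_{i_q}B_k .
$$

We have $DHx+\operatorname{tr}(H)x=Hx-(x^\top Hx-\operatorname{tr}H)x$. For fixed $H$, this has second moment at most $Cd\|H\|_F^2$.

For $j<q$, (19) gives $\mathbb E\|H\|_F^2+\mathbb E(\operatorname{tr}H)^2=O(d^{q-j+1})$, and hence $\mathbb E\|\psi_j\|^2=O(d^{q+1})$. Apply (20) conditionally on $x_i$. The contribution has second moment $O(n^{-2}n^{1-q}d^{q+1})=O(1)$.

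For $j=q$, we have $H=B_k$. The same bound lets us replace $D_iB_kx_i$ by $-\operatorname{tr}(B_k)x_i$, which leaves $-(d/n)M^{(-i)}(\partial B)x_i$. Both leading vectors have second moment $O(d)$ by Lemma 7. We may therefore replace $1-q/n$ by $1$ and $d/n$ by $\delta$. ∎

#### A.7.3 Proof of Lemma 9

Put

$$
Q=I-P,\qquad u=Q\theta,\qquad s^2=\|u\|^2+\sigma^2,\qquad e=Y-XP\theta=Xu+\varepsilon .
$$

Then $s^2\ge\sigma^2$, and $s^2\to\lambda^*/\delta$ in all moments. The vector $e$ is independent of $XP$ and has covariance $(\mathbb Es^2)I$. Write $F\sim F'$ if $\mathbb E\|\Pi_P(F-F')\|^2\to0$. We will prove

$$
\lambda^*\tilde M(B)\varepsilon\sim\delta\sigma^2\tilde M(B^P)e,\qquad\lambda^*M(B)\theta\sim\big[\tilde M(B^P)-\delta\tilde M((\partial B)^P)\big]e . \tag{21}
$$

These suffice. Substituting them into (9) gives

$$
\lambda^*(\Phi(A)-\theta)\sim\sum_k\tilde M\big((\nabla A)_k^P\big)e .
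$$

The matrices on the right depend only on $XP$. By Lemma 7, the right side has second moment $\lambda^*\|(\nabla A)^P\|_{\mathbb H}^2+o(1)$, and $\Pi_P$ is a contraction.

**Step 1: condition on $(\theta,XP,Y)$.** The samples remain independent. Each $D_i$, and each $x_i\varepsilon_i$, can therefore be replaced by its conditional mean. Dropping the sample index, Gaussian conditioning gives these means as

$$
\begin{aligned}
\hat D&=PDP-\frac{e}{s^2}\big(Pxu^\top+ux^\top P\big)+\frac{1-e^2/s^2}{s^2}uu^\top,\\
\hat\xi&=\frac{\sigma^2}{s^2}\big[ePx+(e^2/s^2-1)u\big].
\end{aligned}
$$

Each displayed term is centered given $\theta$, so (20) applies conditionally on $\theta$. An error in a kernel with $l$ random factors is thus negligible if its second moment is $o(d^l)$.

Since $\|u\|\le s$, for a vector $v$ independent of this sample given $\theta$,

$$
\hat Dv=PDPv-\frac{u^\top v}{s^2}\,ePx+v',\qquad\mathbb E\|v'\|^2\le3\,\mathbb E\|v\|^2 . \tag{22}
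$$

Replace the factors $\hat D$ by $PDP$ from left to right, stopping before the last random factor. At each replacement, $v$ has the form $H\hat D'v''$ or $H\hat\xi$, with $H$ bounded. In the first case, Jensen's inequality and (19) give

$$
\mathbb E[(u^\top v)^2/s^2]\le C\,\mathbb E\|v''\|^2,\qquad \mathbb E\|v\|^2\le Cd\,\mathbb E\|v''\|^2 .
$$

The second case is the same with $\|v''\|$ replaced by one. In the error kernel, these two random factors together thus multiply the second moment by $O(d)$. Every other factor multiplies it by $O(d)$. The error has second moment $O(d^{l-1})$ and is negligible.

In $\tilde M(B)\varepsilon$, the last factor $\hat\xi$ differs from $(\delta\sigma^2/\lambda^*)ePx$ by a term of second moment $o(d)$. This proves the first relation in (21).

In $M(B)\theta$, apply (22) to the last factor with $v=B_k\theta$. The difference $u^\top B_k\theta/s^2-\delta\tau(QB_k)/\lambda^*$ tends to zero in all moments. Also $\mathbb E[u\mid XP,Y]=0$, by the symmetry $(u,XQ)\mapsto(-u,-XQ)$. We can therefore replace $\theta$ by $P\theta$ in the first term of (22). Using $\tau(QB_k)=\tau(B_k)-\tau(PB_kP)$, we obtain

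$$
\lambda^*M(B)\theta\sim\lambda^*M(B^P)\theta-\delta\tilde M\big((\partial B)^P-\partial(B^P)\big)e . \tag{23}
$$

For $k=1$, this follows from the symmetry alone.

**Step 2: integrate over $P\theta$.** Given $(\theta,XP)$, the labels have law $\mathcal N(XP\theta,s^2I)$. The posterior of $P\theta$ given $(u,XP,Y)$ is thus Gaussian, with score $-dP\theta+PX^\top e/s^2$. A score has mean zero. Moreover, $M(B^P)=M(B^P)P$ depends only on $XP$. Hence

$$
\Pi_P\Big[M(B^P)\Big(\frac{ds^2}{n}\theta-\frac{X^\top e}{n}\Big)\Big]=0 .
$$

The vector $M(B^P)\theta$ is independent of $s$ and bounded in $L^2$, so we may replace $ds^2/n$ by $\lambda^*$. Lemma 8 and the independence of $e$ and $XP$ now give

$$
\lambda^*M(B^P)\theta\sim\big[\tilde M(B^P)-\delta\tilde M(\partial(B^P))\big]e .
$$

Combining this with (23) proves the second relation in (21). ∎

## References

- B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.
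- B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
- S. d'Ascoli, M. Refinetti, G. Biroli and F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. *ICML*, 2020.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.
- D. LeJeune, H. Javadi and R. G. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.
- L. Lin and E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. *JMLR* 22, 2021.
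- Y. Liu and F. Schäfer. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765, 2026.
- B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance and ensemble of learners: exact asymptotics for convex losses in high-dimension. *ICML*, 2022.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
- P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. *ICLR*, 2024.
- F. Pedregosa and D. Scieur. Average-case acceleration through spectral density estimation. *ICML*, 2020.
- R. Radner. Team decision problems. *Ann. Math. Statist.* 33, 1962.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
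- B. S. Ruben and C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *NeurIPS*, 2023.
- B. S. Ruben, W. L. Tong, H. T. Chaudhry and C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. *ICML*, 2025.
- D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.
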